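# Adaptive Rényi Entropy Estimation at Every Real Order Above One: Optimal Sample Size and a Memory Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract:** Skorski showed that Rényi entropy of integer order can be estimated with a sample size that adapts to the unknown entropy. We extend this theorem to every fixed real order $\alpha>1$ and to infinite alphabets. For small errors and failure probabilities, we determine the worst-case sample size at a given entropy level, jointly in entropy, alphabet size, accuracy and confidence, up to constants depending on $\alpha$. At non-integer orders, constant accuracy costs about $2^H/H$ samples when the entropy is $H\ge1$, however large the alphabet. For real $\alpha\ge2$ and finite alphabets we also give a one-pass estimator that trades samples for memory. Above a stated sample size, its memory is optimal up to logarithmic factors and an additive term polynomial in the inverse error.

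**Keywords:** Rényi entropy; adaptive estimation; non-integer orders; collision estimation; streaming algorithms

## 1. Introduction

### 1.1. Motivation and Background

Rényi entropies quantify randomness in cryptography, diversity in ecology and concentration in statistics. For a distribution $p$ on $K\le\infty$ symbols and a real order $\alpha>1$, put

$$P=\sum_xp_x^\alpha,\qquad H_\alpha=\frac{\log_2P}{1-\alpha},\qquad B=P^{-1/\alpha},\qquad M=2^{H_\alpha}=B^{\alpha/(\alpha-1)}.$$

Given independent samples, we want to approximate $P$ within relative error $\epsilon$ with probability $1-\delta$. This is equivalent to estimating $H_\alpha$ within additive error $\Theta(\epsilon)$.

The effective support $M$ is often far smaller than $K$. An *adaptive* estimator should exploit this without being told $M$. Skorski [1, Theorem 3] gave such an estimator for integer $\alpha$, using

$$O\big((\log(1/\delta)+\log\log K)\,B\epsilon^{-2}\big)\tag{1}$$

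samples, and memory linear in the sample size. This is the theorem we improve.

### 1.2. Related Work

Acharya et al. [2] showed that integer orders cost about $K^{1-1/\alpha}$ samples, while non-integer orders cost nearly $K$. For integer orders, Obremski and Skorski [3] replaced $K^{1-1/\alpha}$ by $B$. Skórski [4] recently found the optimal dependence on the integer order and the confidence. Stopping rules based on collisions [5] avoid the $\log\log K$ in (1), and order two has an instance-optimal estimator [6]. Three issues remain.

1. **Restriction to integer orders.** These entropy-dependent guarantees count $\alpha$-fold collisions, so they need $\alpha$ to be an integer.
2. **Dependence on the alphabet.** The bounds for non-integer orders, including the recent sharp ones [7,8], are worst-case bounds in $K$. They are vacuous for a source of moderate entropy on a huge alphabet.
3. **Memory.** Trade-offs between $n$ samples and $S$ bits were studied in [9], and for uniformity testing in [10]. Lower bounds for detecting one planted symbol [11,12] give $nS=\Omega(B^2\epsilon^{-2/\alpha})$ on large alphabets. The stronger factor $\epsilon^{-4/\alpha}$ is known for adversarially ordered streams [13], but those instances are not independent samples.

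### 1.3. Our Contribution

1. **Adaptive estimation at all real orders $\alpha>1$** (Theorem 1), by an explicit fractional version of the birthday estimator.
2. **A matching lower bound at every entropy level**, for small $\epsilon$ and $\delta\le1/8$ (Theorem 2). For non-integer $\alpha$ and $K=\infty$, the optimal sample size is
$$\Theta\left(\frac{M\epsilon^{-1/(\alpha-1)}}{\log(M/\epsilon)}+\frac{M^{1-1/\alpha}\log(1/\delta)}{\epsilon^2}\right).$$
3. **A sample–memory trade-off for real $\alpha\ge2$** (Theorems 3 and 4). In the range of Corollary 1, the optimal product $nS$ is $B^2\epsilon^{-4/\alpha}$ up to logarithmic factors.

### 1.4. Organization

Section 2 fixes notation and tools, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Basic Notation

Let $k=\lceil\alpha\rceil$ and $\beta=k-\alpha$. The positive constants $c,C$, and those in asymptotic notation, depend only on $\alpha$. Logarithms and the Shannon entropy $\mathsf H$ are natural. We write $|v|$ for the $\ell_1$ norm and $\mathrm{Poi}(v)$ for the law of independent Poisson variables with means $v_x$. Also $(N)_j=N(N-1)\cdots(N-j+1)$ and $\Delta f(N)=f(N+1)-f(N)$.

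Note that $p_x\le1/B$ and $1\le B\le M\le K$. A sample of size $\mathrm{Poi}(n)$ has counts $(N_x)\sim\mathrm{Poi}(np)$.

### 2.2. One-Pass Algorithms

An algorithm uses $S$ bits if it has at most $2^S$ states between consecutive samples. Its transitions may be random and time-dependent. A *word* has $O(\log(K/\epsilon))$ bits.

### 2.3. Poisson and Entropy Bounds

**Proposition 1.** *Let $N\sim\mathrm{Poi}(\lambda)$. Then $\mathbf{Var}f(N)\le\lambda\mathbf E(\Delta f)^2$. If $f$ is bounded and $|\Delta f|\le1$, then*
$$\mathbf E[fe^f]-\mathbf Ee^f\log\mathbf Ee^f\le\lambda\mathbf E[e^f(\Delta f)^2].$$

These are the Poisson Poincaré inequality and a consequence of the modified logarithmic Sobolev inequality [14]. We also use that the total variation distance between $\mathrm{Bernoulli}(\rho)$ and $\mathrm{Poi}(\rho)$ is at most $\rho^2$.

**Proposition 2.** *(a) A random multiset $Y$ on $K$ symbols has $\mathsf H(Y)\le(1+\mathbf E|Y|)\log(2K)$. (b) If $\mathbf Ee^{X_v}\le1$ for every $v$, then $\mathbf EX_V\le\mathsf H(V)$ for every discrete random variable $V$.*

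For (a), encode the size in unary and list the elements. For (b), apply Jensen's inequality to $\log\sum_v\mathbf P(V=v)e^{X_v}$.

## 3. Results

### 3.1. Fractional Birthday Estimator

Let $g_0(N)=\Gamma(N+1)/\Gamma(N+1-\alpha)$ for $N\ge k$, and $g_0(N)=0$ otherwise. This ratio goes back to Grassberger [15]. We reduce its bias by reweighting small counts with a Jackson-type kernel, in the spirit of the smoothing in [16] and the polynomial methods of [17,18].

For non-integer $\alpha$ and $L\ge1$, define

$$\varphi(s)=\left(\frac{\sin\sqrt{Ls}}{\sqrt{Ls}}\right)^{2k}=\sum_{j\ge0}\varphi_js^j,\qquad z=\int_0^\infty s^{\beta-1}e^{-s}\varphi(s)\,ds,$$

$$g(N)=\frac{g_0(N)}z\sum_{j\le N-k}\varphi_j\Gamma(j+\beta).$$

For integer $\alpha$, let $g=g_0$, which counts ordered collisions.

> **Algorithm 1: Fractional birthday estimator**
>
> **Data:** parameters $n$ and $L$.
>
> Draw $\mathrm{Poi}(n)$ samples and return $\widehat P=n^{-\alpha}\sum_xg(N_x)$.

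**Lemma 1** (Bias). *Algorithm 1 is unbiased for integer $\alpha$. Otherwise,*
$$0\le P-\mathbf E\widehat P\le C\min\{K(nL)^{-\alpha},(nL)^{1-\alpha}\}.$$

**Lemma 2** (Concentration). *There is a constant $C_0$ with the following property. Suppose $b\le B$, $0<\eta\le1$ and $\eta^2n/b\ge C_0$. For non-integer $\alpha$, suppose also $1\le L\le\log(n/b)/C_0$. Then*
$$\mathbf P\big(|\widehat P-\mathbf E\widehat P|>\eta b^{-\alpha}\big)\le3e^{-c\eta^2n/b}.$$

### 3.2. Adaptive Estimation

For $b\ge1$, set $T(b)=0$ if $\alpha$ is an integer, and otherwise

$$T(b)=\min\big\{b(K/\epsilon)^{1/\alpha},\ (b^\alpha/\epsilon)^{1/(\alpha-1)}\big\}.$$

Define

$$n^*(b,\epsilon,\delta)=\frac{T(b)}{\log(b/\epsilon)}+\frac{b\log(1/\delta)}{\epsilon^2}.$$

Let $\mathrm{Est}(b,\epsilon,\delta)$ denote Algorithm 1 with $n=An^*(b,\epsilon,\delta)$ and $L=\max\{1,c_0\log(b/\epsilon)\}$. Here $c_0$ is a small constant and $A$ a large one.

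> **Algorithm 2: Adaptive estimator**
>
> **Data:** $\alpha,K,\epsilon,\delta$ and online access to samples.
>
> 1. Put $\delta_b=(\delta/16)^2$ for integer $\alpha$, and $\delta_b=\delta/(16b)$ otherwise.
> 2. Try $b=1,2,4,\dots$ until $\mathrm{Est}(b,1/2,\delta_b)\ge2b^{-\alpha}$.
> 3. Return $\mathrm{Est}(b,\epsilon,\delta)$. Every call uses fresh samples.

**Theorem 1** (Adaptive Moment Estimation). *Fix a real $\alpha>1$. Let $2\le K\le\infty$, $0<\epsilon\le1/2$ and $0<\delta\le1/8$. For every $p$, with probability at least $1-\delta$, Algorithm 2 uses $O(n^*(B,\epsilon,\delta))$ samples and has relative error at most $\epsilon$.*

**Theorem 2** (Optimality). *Fix a real $\alpha>1$. There are $c,C,\epsilon_0>0$ such that the following holds for $K\ge2$, $1\le b^{\alpha/(\alpha-1)}\le K$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$. Suppose that for every $p$ with $b/C\le B\le Cb$, with probability at least $1-\delta$, an estimator stops within $n$ samples and has relative error at most $\epsilon$. Then $n\ge c\,n^*(b,\epsilon,\delta)$.*

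**Table 1.** Sample sizes for a fixed order.

| Sample size | Source | Orders |
|---|---|---|
| $O((\log(1/\delta)+\log\log K)B\epsilon^{-2})$, adaptive | [1] | integer |
| $O(B\epsilon^{-2}\log(1/\delta))$, fixed in advance | [4] | integer |
| $\Theta(n^*(B,\epsilon,\delta))$, adaptive | **this paper** | real $\alpha>1$ |

**Remark 1** (Comparison to Prior Work). The integer case and the worst case $M\asymp K$ are the settings of [1–8]. The new part is the dependence on the entropy at non-integer orders. In particular, enlarging the alphabet stops costing samples at $K\asymp M\epsilon^{-1/(\alpha-1)}$.

### 3.3. Estimation with Limited Memory

**Theorem 3** (One-Pass Estimation). *Fix a real $\alpha\ge2$. Let $K<\infty$, $\epsilon\le1/2$, $\delta\le1/8$ and $s\ge1$. There is an adaptive one-pass estimator with $O(s+\epsilon^{-2}+\log(1/\delta))$ words of memory that, with probability at least $1-\delta$, has relative error at most $\epsilon$ and uses*
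$$O\left(\Big(T(B)+\frac B{\epsilon^2}+\frac{B^2}{\epsilon^{4/\alpha}s}\Big)\log\frac1\delta\right)$$
*samples.*

The estimator stores a few samples and watches for their recurrence, as in [10,19]. Symbols with $p_x^\alpha\gtrsim\epsilon^2P$ are counted separately. This threshold is also used in [20].

**Theorem 4** (Memory Lower Bound). *Fix a real $\alpha\ge2$. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $1\le b^{\alpha/(\alpha-1)}\le K<\infty$ and $n\ge b\epsilon^{-2}$. Suppose that for every $p$ with $b/3\le B\le2b$, with probability at least $2/3$, a one-pass algorithm with $S$ bits stops within $n$ samples and has relative error at most $\epsilon$. Then*
$$S\ge\frac{c\,b^2\epsilon^{-4/\alpha}}{n\log n}-\epsilon^{-10}\log^4(2nK).$$

The proof rests on the hardness of counting planted symbols. Let $u$ be the uniform distribution on $K$ symbols.

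**Lemma 3** (Counting Planted Symbols). *There are absolute constants $c,m_0>0$ such that the following holds for $m\ge m_0$, $0<q\le1$ and $n\ge1/q$. Draw $Z\sim\mathrm{Poi}(mu)$, and then $n$ samples from $p_Z=(u+qZ)/(1+q|Z|)$. If a one-pass algorithm with $S$ bits estimates $|Z|$ within $\sqrt m/100$ with probability at least $1/2$, then*
$$S+m^5\log^4(2nK)\ge\frac c{nq^2\log(2n)}.$$

We prove this by attaching side information to the algorithm's state so that the undiscovered symbols remain approximately Poisson. Their number then keeps an uncertainty of order $\sqrt m$.

### 3.4. Application to Memory Requirements

**Corollary 1.** *Let $\alpha,\epsilon,b,K$ be as in Theorem 4, and suppose*
$$C\big(T(b)+b\epsilon^{-2}\big)\le n\le c\,b^2\epsilon^{10-4/\alpha}/\log^5(K/\epsilon).$$
*Then the least number of bits for the task in Theorem 4 is $b^2\epsilon^{-4/\alpha}/n$, up to a factor $O(\log(K/\epsilon))$ in either direction.*

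**Proof.** Apply Theorem 3 with $s\asymp b^2\epsilon^{-4/\alpha}/n$. The upper limit on $n$ makes the subtracted term in Theorem 4 at most half of the main term. □

For example, take an integer order and the sample size $n\asymp B\epsilon^{-2}$ of [1]. Within this range the memory needed is about $B\epsilon^{2-4/\alpha}$, compared with $B\epsilon^{-2}$ for storing the sample.

## 4. Conclusions

Entropy-adaptive estimation is possible at every real order above one, and we have determined its sample cost for each fixed order. The lower bounds are worst-case at a given entropy level, and the constants are not uniform in $\alpha$.

The memory results leave two gaps. The lower bound says nothing below about $\epsilon^{-10}$ bits, and Theorem 3 does not attain the logarithmic saving in $T(B)$ achieved by Theorem 1.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

The integer case is the formula for Poisson factorial moments, so let $\beta>0$.

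We have $(\sin y/y)^{2k}=\mathbf E\cos(y\xi)$, where $\xi$ is a sum of $2k$ independent uniform variables on $[-1,1]$. Hence $|\varphi_j|\le(4k^2L)^j/(2j)!$, and

$$\sum_j2^j|\varphi_j|\Gamma(j+\beta)\le Ce^{8k^2L}.$$

This justifies the interchanges below and gives $z=\sum_j\varphi_j\Gamma(j+\beta)$. Integrating over $[0,1/L]$ gives $z\ge cL^{-\beta}$. Consequently,

$$|g(N)-g_0(N)|\le e^{CL}2^{-N}g_0(N)\le e^{C'L}.\tag{2}$$

The incomplete gamma function satisfies

$$\sum_{i\ge j}\frac{e^{-\lambda}\lambda^{i+\beta}}{\Gamma(i+\beta+1)}=\frac1{\Gamma(j+\beta)}\int_0^\lambda s^{j+\beta-1}e^{-s}ds.$$

So for $N\sim\mathrm{Poi}(\lambda)$,

$$\mathbf Eg(N)=\lambda^\alpha F(\lambda),\qquad F(\lambda)=\frac1z\int_0^\lambda s^{\beta-1}e^{-s}\varphi(s)\,ds.\tag{3}$$

Since $0\le\varphi(s)\le(Ls)^{-k}$, we have $0\le1-F(\lambda)\le C\min\{1,(L\lambda)^{-\alpha}\}$. Therefore

$$0\le\lambda^\alpha-\mathbf Eg(N)\le C\min\{L^{-\alpha},\lambda L^{1-\alpha}\}.$$

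Sum over $\lambda=np_x$ and divide by $n^\alpha$. □

### Appendix A.2. Proof of Lemma 2

Put $y=n/b$ and $\lambda_x=np_x$. Then $\sum_x\lambda_x^j\le y^j$ for all $j\ge\alpha$. For large $C_0$, (2) gives $|g-g_0|^2\le y^{\alpha-1}$.

Let $j_0=\lceil e^2y\rceil$ and $\tilde g(N)=g(\min\{N,j_0\})$. For $j\ge j_0$,

$$\sum_x\mathbf P(N_x\ge j)\le y^j/j!\le e^{-j}.$$

Thus replacing $g$ by $\tilde g$ changes $\sum_xg(N_x)$ with probability at most $e^{-y}$. It changes the mean by at most $C\sum_{j>j_0}j^\alpha e^{-j}\le\eta y^\alpha/2$.

Since $|\Delta g_0(N)|\le CN^{\alpha-1}$, we have

$$|\Delta\tilde g|\le C_1y^{\alpha-1},\qquad(\Delta\tilde g(N))^2\le C\big(N^{2\alpha-2}+y^{\alpha-1}\big)\mathbf 1_{N\ge k-1}.$$

Let $|\theta|\le y^{1-\alpha}/C_1$. The law of $N_x$ tilted by $e^{\theta\tilde g}$ has a nonincreasing likelihood ratio with respect to $\mathrm{Poi}(e\lambda_x)$, so it is stochastically smaller. The last bound is nondecreasing in $N$. Its mean under $\mathrm{Poi}(e\lambda_x)$ is at most $Cy^{\alpha-1}\lambda_x^{\alpha-1}$, as one checks separately for $\lambda_x\le1$ and $1<\lambda_x\le y$.

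Apply Proposition 1 to $\theta\tilde g$ and integrate in $\theta$ (Herbst's argument). This gives

$$\log\mathbf Ee^{\theta(\tilde g(N_x)-\mathbf E\tilde g(N_x))}\le C\theta^2y^{\alpha-1}\lambda_x^\alpha.$$

These bounds sum to at most $C\theta^2y^{2\alpha-1}$. Taking $\theta=\pm c\eta y^{1-\alpha}$ bounds the probability of a deviation $\eta y^\alpha/2$ by $2e^{-c'\eta^2y}$. □

### Appendix A.3. Proof of Theorem 1

We first show that, for $1\le b\le8B$,

$$\mathbf P\big(|\mathrm{Est}(b,\epsilon,\delta)-P|>\epsilon b^{-\alpha}\big)\le\delta.\tag{4}$$

We have $nL\ge Ac_0T(b)$, so Lemma 1 bounds the bias by $\epsilon b^{-\alpha}/2$ for large $A$. For non-integer $\alpha$, the inequality $K\ge b/8$ gives

$$T(b)/b\ge c(b/\epsilon)^{1/\alpha}.\tag{5}$$

Hence $L\le\log(n/b)/C_0$ for small $c_0$ and large $A$. Lemma 2, with $\min\{b,B\}$ in place of $b$ and $\eta=8^{-\alpha}\epsilon/2$, proves (4).

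By (4), the search stops at a given $b\le B$ with probability at most $\delta_b$. For non-integer $\alpha$ these probabilities sum to at most $\delta/8$. For integer $\alpha$, Markov's inequality also bounds the probability by $(b/B)^2$. The geometric mean of the two bounds is $\delta b/(16B)$, which again sums to at most $\delta/8$.

At the guess in $[4B,8B)$, the search stops except with probability $\delta/16$. When $B<b<8B$, the last call has error at most $\epsilon b^{-\alpha}\le\epsilon P$. Increasing $A$ makes the failure probability in (4) at most $\delta/2$.

The expected sample sizes for guesses $b\le8B$ sum geometrically to $O(n^*(B,\epsilon,\delta))$. In the non-integer case, (5) absorbs the extra $b\log b$ caused by $\delta_b$. A Poisson tail bound shows that the actual total exceeds a constant multiple of this with probability at most $\delta/8$. A union bound finishes the proof. □

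### Appendix A.4. Proof of Theorem 2

Stop the estimator after $n$ samples. In this proof $M=b^{\alpha/(\alpha-1)}$ and $T=T(b)$.

#### Appendix A.4.1. The Confidence Term

Let $j=\min\{K-1,\lceil M\rceil\}$ and $y=j^{-(\alpha-1)/\alpha}\asymp1/b$. Give one symbol mass $\theta y$, where $1-\frac1{10\alpha}\le\theta\le1-\frac1{20\alpha}$, and spread the rest evenly over $j$ symbols. Then

$$P=y^\alpha\big(\theta^\alpha+(1-\theta y)^\alpha\big)\asymp b^{-\alpha}.$$

With $\sigma=\min\{1,\alpha-1\}$, we have $\theta^{\alpha-1}\ge0.9^\sigma$ and $y(1-\theta y)^{\alpha-1}\le3^{-\sigma}$. So $\partial_\theta\log P\ge c$.

The estimator therefore distinguishes two values of $\theta$ that are $C\epsilon$ apart. Their Kullback–Leibler divergence is $O(\epsilon^2/b)$. The Bretagnolle–Huber inequality gives $4\delta\ge e^{-Cn\epsilon^2/b}$, and so $n\ge cb\epsilon^{-2}\log(1/\delta)$.

#### Appendix A.4.2. Priors with Matching Moments

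We follow the moment-matching method of [17,18], with priors whose low moments are bounded uniformly in the degree. Let $\beta>0$ and let $L>2k$ be an integer. Take $x_0=0$ and the positive nodes $x_i$ given by

$$1^2,2^2,\dots,L^2\qquad\text{and}\qquad(1/2)^2,(3/2)^2,\dots,(2k+1/2)^2.$$

Define weights $h_i$ by

$$\frac1{s\prod_{i\ge1}(1+s/x_i)}=\sum_{i\ge0}\frac{h_i}{s+x_i}.$$

Expansion at infinity gives $\sum_ih_ix_i^l=0$ for integers $0\le l\le L$. Also $h_0=1$, and for $i\ge1$ we have $|h_i|=\prod_{l\ne0,i}|1-x_i/x_l|^{-1}$. The identity

$$\prod_{l\le L,\ l\ne j}|1-j^2/l^2|=\frac{(L-j)!(L+j)!}{2\,L!^2}\ge\frac12$$

shows that the weight at $j^2$ is $O(j^{-4k-2})$. The weights at the remaining nodes are $O(1)$, by Euler's product for the sine. Hence $\sum_i|h_i|(1+x_i^{2\alpha})\le C$.

Next, $x^\alpha=\frac{\sin\pi\beta}\pi\int_0^\infty s^{-\beta}\frac{x^k}{s+x}ds$, and $x^k/(s+x)$ differs from $(-s)^k/(s+x)$ by a polynomial in $x$ of degree below $k$. Therefore

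$$\Big|\sum_ih_ix_i^\alpha\Big|=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{s^{\alpha-1}ds}{\prod_{i\ge1}(1+s/x_i)}\ge c,$$

because the product is at most $e^{Cs}$.

Normalize the positive and negative parts of $(h_i)$. We obtain variables $U_0,U_1\in[0,L^2]$ with equal moments through order $L$, such that $\mathbf EU_i^{2\alpha}\le C$ and $|\mathbf EU_0^\alpha-\mathbf EU_1^\alpha|\ge c$.

#### Appendix A.4.3. The Bias Term

By Appendix A.4.1 we may assume $T/\log(b/\epsilon)\ge b\epsilon^{-2}$. Put

$$J=\epsilon(T/b)^\alpha=\min\{K,M\epsilon^{-1/(\alpha-1)}\}.$$

Then $\max\{M,1/\epsilon\}\le J\le T$, and $L=\lceil2\log J\rceil\asymp\log(b/\epsilon)$.

For $i=0,1$, construct a random vector $v$ as follows. Take $\lfloor J/(C_1\kappa)\rfloor$ independent coordinates distributed as $\kappa U_i/T$, where $C_1=4\max\{1,\mathbf EU_0\}$ and $\kappa\ge1$ is a constant. Their expected total mass is at most $1/4$ and does not depend on $i$. Add $\lceil M/2\rceil$ equal coordinates so that $\mathbf E|v|=1$. For small $\epsilon_0$, this uses at most $K$ symbols.

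The equal coordinates contribute $\Theta(b^{-\alpha})$ to $\sum_xv_x^\alpha$. The random coordinates contribute $O(\kappa^{\alpha-1}\epsilon b^{-\alpha})$ in expectation, and the two expectations differ by $\Omega(\kappa^{\alpha-1}\epsilon b^{-\alpha})$. Moreover,

$$\mathbf{Var}\sum_xv_x^\alpha\le C_\kappa\frac{\epsilon^2b^{-2\alpha}}J,\qquad\mathbf{Var}|v|\le\frac{C_\kappa}T\le\frac{C_\kappa\epsilon^2}{\log(b/\epsilon)}.$$

Choose $\kappa$ large and then $\epsilon_0$ small. By Chebyshev's inequality, with probability $0.99$ the distribution $p=v/|v|$ has $B\asymp b$, and an estimate of its moment within relative error $\epsilon$ identifies $i$.

Let $n_0=c_2T/L$ and observe $\mathrm{Poi}(2n_0v)$. The random coordinates have means at most $\lambda=2c_2\kappa L$. Expand the Poisson probabilities in powers of the mean. Since the moments match, the two observation laws are within total variation

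$$J\sum_{l>L}(2\lambda)^l/l!\le CJe^{-L}\le0.01$$

for small $c_2$ and $\epsilon_0$. With probability $0.99$ the observation supplies at least $n_0$ samples from $p$. An estimator with $n\le n_0$ would thus identify $i$ with probability above $0.8$, which is impossible. □

### Appendix A.5. Proof of Theorem 3

Let $F_0$ be the $\mathrm{Gamma}(\beta)$ distribution function, with $F_0\equiv1$ if $\beta=0$. For $N\sim\mathrm{Poi}(\lambda)$, the computation in (3) gives

$$\mathbf Eg_0(N)=\lambda^\alpha F_0(\lambda),\qquad\mathbf E\frac{g_0(N+1)}{N+1}=\lambda^{\alpha-1}F_0(\lambda).$$

Assume that $s$ is a power of two. For a guess $b$ and a large constant $A$, round $Ab\epsilon^{-2/\alpha}$ and $A(T(b)+b\epsilon^{-2})$ up to powers of two, $\tau$ and $t^*$.

To run *$r$ probes with window $t$*, draw $r$ samples in batches of size $\min\{s,r\}$, the last possibly smaller. After each batch, count the occurrences $N_X$ of its members $X$ in $\mathrm{Poi}(t)$ fresh samples. Distinct symbols have independent counts. So for a fixed set $\mathcal L$ and $a\ge0$, the average of $a(N_X)\mathbf 1_{X\notin\mathcal L}$ has variance at most

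$$\frac1r\sum_{x\notin\mathcal L}p_x(1+rp_x)\,\mathbf Ea(N_x)^2.\tag{6}$$

A *run* has four stages.

**Stage 1: the list.** Run $\tau$ probes with window $\tau$, and let $\mathcal L$ contain those with count at least $k-1$. Put $\lambda_x=\tau p_x$. Then $\mathbf E|\mathcal L|\le\sum_x\lambda_x\min\{1,\lambda_x^{k-1}\}\le\tau^\alpha P$.

Let $\xi$ be the indicator that $N_x\ge k-1$. A batch of size $j$ misses $x$ with probability at most $\mathbf Ee^{-jp_x\xi}$. By Jensen's inequality,

$$\mathbf P(x\notin\mathcal L)\le(\mathbf Ee^{-jp_x\xi})^{\tau/j}\le\mathbf Ee^{-\lambda_x\xi}\le Ce^{-\lambda_x/2}.$$

**Stage 2: listed symbols.** Count these in $\mathrm{Poi}(t^*)$ samples, and form $(t^*)^{-\alpha}\sum_{x\in\mathcal L}g_0(N_x)$. By Proposition 1, its variance given $\mathcal L$ is at most $CP^2\big(B/t^*+(B/t^*)^\alpha\big)$.

**Stage 3: unlisted symbols.** Run $\tau$ probes with window $\tau$ and $a(N)=\tau^{1-\alpha}g_0(N+1)/(N+1)$. By (6), the expected conditional variance is at most

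$$C\tau^{-2\alpha}\sum_x\lambda_x^\alpha(1+\lambda_x)^\alpha e^{-\lambda_x/2}\le C\tau^{-\alpha}P.$$

**Stage 4: bias correction.** This stage is needed only for non-integer $\alpha$, so $\alpha>2$. For $t=\tau,2\tau,\dots,t^*/2$, run $r_t=\lceil\tau(\tau/t)^{\alpha/2}\rceil$ probes with window $2t$ and

$$a_t(N)=\frac{(N)_{k-1}}{(2t)^{k-1}\Gamma(\beta)}\int_t^{2t}v^{\beta-1}\Big(1-\frac v{2t}\Big)^{N-k+1}dv,$$

taken to be zero for $N<k-1$. The Poisson generating function gives

$$\mathbf Ea_t(N_x)=p_x^{\alpha-1}\big(F_0(2tp_x)-F_0(tp_x)\big).$$

Since $a_t(N)\le Ct^{1-\alpha}(N)_{k-1}2^{-N}$, we also have $\mathbf Ea_t(N_x)^2\le Ct^{2-2\alpha}(tp_x)^{k-1}e^{-tp_x}$. By (6), the variance is at most

$$Ct^{1-\alpha}P/r_t\le C\tau^{-\alpha}P(\tau/t)^{\alpha/2-1}.$$

The expected number of samples is $O\big(t+(\tau^2/s)(\tau/t)^{\alpha/2-1}\big)$. Both bounds sum geometrically over $t$.

**Accuracy of a run.** Add the outputs of Stages 2–4. The sum is nonnegative, and for every $\mathcal L$ its conditional mean is $\sum_xp_x^\alpha F_0(t^*p_x)\le P$. As in Lemma 1, the bias is at most $C\min\{K(t^*)^{-\alpha},(t^*)^{1-\alpha}\}$.

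Abort and output zero if $|\mathcal L|>C\epsilon^{-2}$, or if more than $C(t^*+\tau^2/s)$ samples are needed. For $B\le b\le16B$ and suitable constants, the inequalities of Markov and Chebyshev show that a run has relative error at most $\epsilon$ with probability $0.9$. For every $b$, its mean is at most $P$. Rounding summands down to precision $(\epsilon/K)^{O(1)}$ preserves both facts. A run therefore needs $O(s+\epsilon^{-2})$ words.

**Adaptation.** For $b=1,2,4,\dots$ up to $16K$, make $r=\lceil C\log(1/\delta)\rceil$ runs with accuracy $1/2$. Stop when at least half of them return $(4/b)^\alpha$ or more.

At $b<B$, Markov's inequality bounds the stopping probability by $2^r(b/4B)^r$. These bounds sum to at most $2^{1-r}$. At the guess in $[8B,16B)$, the search stops with probability $1-e^{-cr}$. Finally, return the median of $r$ runs with accuracy $\epsilon$. The sample costs again sum geometrically. □

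### Appendix A.6. Proof of Lemma 3

#### Appendix A.6.1. Restoring a Poisson Law

The next lemma is a variant of the pinning method [21,22]. The feature we need is that its error is quadratic in a small perturbation.

**Lemma A1.** *Let $1\le m\le n$. Let $\mu,\nu$ be discrete random nonnegative vectors on $K$ symbols with $\mathbf E|\mu|,\mathbf E|\nu|\le m$, where $\nu$ is determined by a discrete variable $V_0$. Put $D=|\mu-\nu|$. For each integer $r\ge1$, one can generate from $(\mu,V_0)$ a variable $V$ with $\mathsf H(V)\le Crm\log(2nK)$ such that*

$$\mathbf E\big|\mathbf E[\mathrm{Poi}(\mu)\mid V_0,V]-\mathrm{Poi}(\mathbf E[\mu\mid V_0,V])\big|\le C\sqrt{\frac{\log(2K+1)}r}\big(\mathbf E[D\min\{D,1\}]+n^{-2}\big).$$

**Proof.** Let $\hat D$ be the least number $2^j/n\ge D$ with integer $j\ge0$. Its entropy is $O(\log 2n)$, because $\mathbf ED\le2n$. Start with $V_1=(V_0,\hat D)$.

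Given $V_j$, put $\mu_j=\mathbf E[\mu\mid V_j]$, $d=\mu-\mu_j$ and $Q_\theta=\mathrm{Poi}(\mu_j+\theta d)$ for $\theta\in[0,1]$. Then $|d|\le2\hat D$ and

$$\partial_\theta Q_\theta(Y)=\sum_xd_x\big(Q_\theta(Y-e_x)-Q_\theta(Y)\big).\tag{7}$$

Hence $|Q_\theta-Q_0|\le\kappa:=\min\{2,4\hat D\}$.

Let $E_j=\mathbf E\big|\mathbf E[Q_1\mid V_j]-Q_0\big|$. Integrate (7) and use $\mathbf E[d\mid V_j]=0$. For some deterministic $\theta$,

$$E_j\le2\,\mathbf E\sum_Y\big|\mathbf E[d\,(Q_\theta-Q_0)(Y)\mid V_j]\big|.$$

Form $V_{j+1}$ by appending to $V_j$ the pair $(Y,\pm)$ with probability $(Q_\theta-Q_0)_\pm(Y)/\kappa$, and a blank otherwise. The last inequality gives

$$E_j\le2\,\mathbf E\big[\kappa|\mu_{j+1}-\mu_j|\big].$$

We have $\sum_Y|Y|\,|Q_\theta-Q_0|(Y)/\kappa\le|\mu|+|\mu_j|+1$. This is immediate when $\kappa=2$, and follows from (7) otherwise. By Proposition 2(a), each appended item has entropy $O(m\log2K)$.

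Consider the probability vector $\pi=((\mu-\nu)_+,(\mu-\nu)_-,\hat D-D)/\hat D$ on $2K+1$ points, and let $\pi_j=\mathbf E[\pi\mid V_j]$. Then $|\mu_{j+1}-\mu_j|\le\hat D|\pi_{j+1}-\pi_j|$. Pinsker's inequality and the chain rule give

$$\sum_{j\le r}\mathbf E\big[|\pi_{j+1}-\pi_j|^2\mid V_1\big]\le2\log(2K+1).$$

By Cauchy–Schwarz, some $j\le r$ has $E_j\le2\,\mathbf E[\kappa\hat D]\sqrt{2\log(2K+1)/r}$. Let $V$ be the part of $V_j$ appended to $V_0$, and use $\hat D\le\max\{2D,1/n\}$. □

#### Appendix A.6.2. An Auxiliary Process

Replace $n$ by a power of two between $200n$ and $400n$. Set

$$\Lambda=\log(2nK),\qquad r=\lceil C_1m^4\Lambda^3\rceil,\qquad h=C_2(S+m^5\Lambda^4),\qquad\gamma=3qm.$$

Suppose that $nq^2h\log n\le c_1$. We choose $C_1$ large, then $C_2$ large, then $c_1$ small, and show that the algorithm fails. In particular $\gamma\le1$, and $n\gamma^2$ is small.

Consider $n$ rounds, each delivering a batch $\mathrm{Poi}(u+qZ)$ in random order. With probability $0.99$ they supply all the required samples. Replace the batches by $\mathrm{Poi}(u)+\mathrm{Bin}(Z,q)$, at a total variation cost of $nmq^2$. The algorithm's state $w$, including a sample counter, has $O(S+\log n)$ bits.

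We construct a Markov chain of *records* $\omega$. Each record determines a state $w$, a multiset $R$ of revealed symbols and an intensity $\mu$. The chain *represents* the law of $(w,R+Y)$, where $Y\sim\mathrm{Poi}(\mu)$ given $\omega$. Initially $R=0$ and $\mu=mu$.

Let $\ell$ be the power of two in $(1/2q,1/q]$, and let $\omega_t$ be the record at the end of round $t$. Round $t$ consists of the following moves. Vector operations are coordinatewise.

1. **Read.** Put $\mu'=\min\{\mu,3mu\}$, $\mu''=\mu-\mu'$ and $\rho=q\mu'/(u+q\mu')\le\gamma$. Draw independently $X'\sim\mathrm{Poi}(u+q\mu')$ and $X''\sim\mathrm{Poi}(q\mu'')$. Update $w$ on the batch $X'+X''+\mathrm{Bin}(R,q)$. Set $R\leftarrow R+X''$ and $\mu\leftarrow(1-q)\mu+\rho X'$. Append $(X',w,R)$ to the record.
2. **Trim.** If $\ell$ divides $t$, add $\mathrm{Poi}((\mu-2mu)_+)$ to $R$, set $\mu\leftarrow\min\{\mu,2mu\}$, and append $R$.
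3. **Merge.** Take the dyadic intervals $I=(t_0,t]$ ending at $t$, in increasing length. For each, apply Lemma A1 with $V_0=(\omega_{t_0},w,R)$ and $\nu=\mu(\omega_{t_0})$. Replace the record by $(V_0,V)$, and $\mu$ by $\mathbf E[\mu\mid V_0,V]$.

Every move preserves $\mathbf E|R|+\mathbf E|\mu|=m$. So each appended piece, including $(w,R,V)$, has entropy at most $h$. From the start of a dyadic interval $I$ until its merge, the record consists of $\omega_{t_0}$ and $O(\log n)$ pieces. Just before that merge there are at most two pieces.

A read changes $\mu$ by $\xi-q\mu''$, where $\xi=\rho X'-q\mu'$ is centered given the past. Let $\Xi$ be the sum of the $\xi$ since $t_0$. Let $W\ge0$ be the total intensity removed since $t_0$, through the terms $q\mu''$ and through trims. Induction over the moves, using the Markov property, gives

$$\mu(\omega)=\mu(\omega_{t_0})+G-\mathbf E[W\mid\omega],\qquad G=\mathbf E[\Xi\mid\omega].\tag{8}$$

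#### Appendix A.6.3. Short Records Change the Intensity Little

For $\|\phi\|_\infty\le1/\gamma$, the Poisson moment generating function gives

$$\mathbf E\big[e^{\langle\xi,\phi\rangle}\mid\text{past}\big]\le\exp\Big(\gamma^2\sum_xu_x\phi_x^2\Big).$$

Iterate this, and apply Proposition 2(b) conditionally on $\omega_{t_0}$. For any such $\phi$, even one depending on $\omega$,

$$\mathbf E\Big[\langle G,\phi\rangle-\gamma^2|I|\sum_xu_x\phi_x^2\Big]\le\mathsf H(\omega\mid\omega_{t_0}).$$

Let $\psi_a(y)=\sup_{|\theta|\le a}(\theta y-\theta^2/2)$ be the Huber function, with $a=2\gamma|I|$. Optimizing over $\phi$ yields

$$\mathbf E\sum_xu_x\psi_a(G_x/u_x)\le2\gamma^2|I|\,\mathsf H(\omega\mid\omega_{t_0}).\tag{9}$$

Just before the merge of $I$, Jensen's inequality therefore gives $\mathbf E\psi_a(|G|)\le4\gamma^2|I|h$. Also $|\Xi|\le\gamma(N_I+|I|)$, where $N_I$ is the total size of the $X'$ in $I$. This size is stochastically at most $\mathrm{Poi}(2|I|)$, so $\mathbf E(|G|-3\gamma|I|)_+^2\le2\gamma^2|I|$.

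For $y\ge0$ we have $y^2\le6\psi_a(y)+4(y-3\gamma|I|)_+^2$. Hence, just before the merge,

$$\mathbf E|G|^2\le C\gamma^2|I|h.\tag{10}$$

#### Appendix A.6.4. The Auxiliary Process Is Accurate

We compare the represented law with the true law of $(w,Z)$. Markov kernels contract total variation, so the errors of the moves add. Trims are exact.

For a read, split $Y\sim\mathrm{Poi}(\mu)$ into the points that stay silent in this round, those that emit from $\mu'$, and those that emit from $\mu''$. These are independent Poisson vectors with means $(1-q)\mu$, $q\mu'$ and $q\mu''$. Given $X'$, the second has law $\mathrm{Bin}(X',\rho)$. The read differs from the true transition only in replacing this law by $\mathrm{Poi}(\rho X')$. The cost is at most $\mathbf E\sum_xX'_x\rho_x^2\le\gamma^2$ per round.

For a merge, (8) gives

$$\mathbf E[D\min\{D,1\}]\le4\mathbf E|G|^2+2\mathbf E|W|.$$

Sum over the intervals of one length. The total expected removed intensity is the final value of $\mathbf E|R|$, which is at most $m$. By (10), the sum is at most $C\gamma^2nh+2m\le C'm^2$.

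All merges together thus cost $O(m^2\log n\sqrt{\Lambda/r})$. With our choice of constants, the total of all errors, including the passage to batches, is below $0.1$.

#### Appendix A.6.5. Most of the Intensity Survives

Write $\psi=\psi_1$, $f=\mu/(mu)$ and $\Psi=\sum_xu_x\psi(f_x-1)$. Initially $\Psi=0$.

Consider a dyadic interval of length $\ell$, and normalize (8) as $f=f^0+v-e$. Here $f^0\le2$, $v=G/(mu)$ and $e\ge0$. Since $2\gamma\ell\ge m$, (9) gives, throughout the interval,

$$\mathbf E\sum_xu_x\psi(v_x)\le\eta:=Cqh\log n.$$

Because $(f-3)_+\le(v-1)_+\le\psi(v)$, every read has $\mathbf E|\mu''|\le m\eta$. So just before the trim, $\mathbf E\sum_xu_xe_x\le\ell q\eta\le\eta$.

The function $\psi$ is 1-Lipschitz and satisfies $\psi(y+v)\le\psi(y)+\psi'(y)v+4\psi(v)$. Also $\mathbf E[v\mid\omega_{t_0}]=0$. Hence $\mathbf E\Psi$ grows by at most $5\eta$ before the trim. The trim cannot increase $\Psi$, and by convexity the subsequent merges cannot increase $\mathbf E\Psi$. At the end of the process,

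$$\mathbf E\Psi\le5\eta n/\ell\le Cc_1.$$

If $|\mu|<m/2$, then $\Psi\ge1/8$ by Jensen's inequality. So $|\mu|\ge m/2$ with probability at least $0.9$.

Given the record, the represented count is $|R|+\mathrm{Poi}(|\mu|)$, and it is independent of the algorithm's output. When $|\mu|\ge m/2$, its point probabilities are at most $\sqrt{2/m}$. For large $m_0$, it then lies within $\sqrt m/100$ of the output with probability at most $0.1$. The true success probability is therefore at most $0.3$. □

### Appendix A.7. Proof of Theorem 4

Let $m=(1200\epsilon)^{-2}$ and $q=m^{-1/\alpha}/b$, so that $n\ge1/q$. If $b<100\alpha m^2$, the claimed bound is nonpositive for small $c$, because $b^2\epsilon^{-4/\alpha}/n\le b$. So assume $b\ge100\alpha m^2$.

Then $qm\le1/(100\alpha)$ and $K\ge\max\{100m^2,1/q\}$. With probability at least $0.9$, the multiset $Z$ has no repeated symbol and $N=|Z|\in[m/2,2m]$. In that case the moment of $p_Z$ is

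$$\Phi(N)=\frac{K^{1-\alpha}+aN}{(1+qN)^\alpha},\qquad a=(q+1/K)^\alpha-K^{-\alpha}\in[q^\alpha,(2q)^\alpha].$$

Since $K^{1-\alpha}\le b^{-\alpha}=mq^\alpha$, on $[m/2,2m]$ we have $(2b)^{-\alpha}\le\Phi\le(3/b)^\alpha$ and

$$(\log\Phi)'\ge\frac1{3m}-\alpha q\ge\frac1{6m}.$$

Thus $b/3\le B\le2b$, and relative error $\epsilon$ determines $N$ within $12\epsilon m=\sqrt m/100$. This succeeds with probability at least $0.6$. Lemma 3 completes the proof, because $q^{-2}\asymp b^2\epsilon^{-4/\alpha}$ and $m^5\le\epsilon^{-10}$. □
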